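# Mobile Edge Caching Without a Prior: Asymptotically Optimal Auctions for Non-Excludable I.I.D. Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cached content benefits every user who wants it, so a service provider (SP) cannot set some users aside and learn the valuation distribution from their bids. We determine how much revenue can be earned without this standard tool. There are $n$ users, arbitrary audiences and costs, and i.i.d. valuations from an unknown regular distribution with a continuous positive density on a known interval. The answer is a centered form of Myerson's formula, in which each virtual valuation is replaced by its deviation from the population average. On average along a fixed short curve of distributions, no truthful auction beats this benchmark by more than an additive constant. We construct a dominant-strategy auction that uses no prior and no samples and attains the benchmark up to $o(W)+\ln^5 n$. Here $W\le n$ is a Rademacher width of the audiences, which has the order of the benchmark when net costs vanish. For smooth densities and any fixed $\gamma>0$, the auction comes within $O(n^{1/2+\gamma})$ of the Bayesian optimum in every environment, and a loss of order $\sqrt n$ is unavoidable in some. Finally, for zero net costs and a largest audience of at least $\ln^{11}n$ users, we give a necessary and sufficient combinatorial condition for the prior to be asymptotically dispensable.

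**Index Terms:** Content caching, non-excludable goods, optimal auction, prior-independent mechanism design.

## I. Introduction

Edge caches are small, and only the users know what a cached content is worth. Cao, Zhang and Poor [1] therefore proposed to fill the cache by auction. Their optimal mechanism adds up the virtual valuations in the audience of each content, subtracts the costs, and stores the best content if its total is positive. Computing virtual valuations requires the valuation distribution. The last experiment in [1] shows revenue falling when the SP gets this distribution wrong, which raises the question of what an SP can earn if it does not know the distribution.

For private goods, one can withhold service from a few bidders, estimate the distribution from their reports, and use the estimate for the others. The sampled bidders have no reason to lie because they never win. A cache does not permit this. It serves whole audiences, and a sampled user may belong to any of them. Her report moves the estimate, the estimate moves the placement, and truthfulness is lost. The difficulty is shared by general single-parameter environments that are not downward closed.

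We solve this problem for large populations. Throughout, valuations are i.i.d. and regular, with a continuous positive density on a known interval, and the delivery quality is fixed in advance. The contributions are as follows.

- We introduce a centered benchmark $B(F)$. Starting from any $F$, we exhibit a curve of distributions $F_\lambda$, $0\le\lambda\le\Lambda$, along which no truthful auction exceeds the benchmark by more than $1/\Lambda$ on average. This holds for every $n$, all audiences and all costs (Theorem 1).
- For all audiences and costs, we build a prior-independent dominant-strategy auction that earns at least $B(F)-o(W)-\ln^5n$. For smooth densities, it loses $O(n^{1/2+\gamma})$ against an SP that knows $F$ (Theorem 2). The exponent $1/2$ cannot be lowered.
- Suppose that net costs are zero and the largest audience has size $M\ge\ln^{11}n$. A prior-independent auction can then earn a $1-o(1)$ fraction of the Bayesian optimum, locally uniformly in $F$, if and only if $M=o(R\sqrt n)$, where $R$ is the Rademacher complexity of the audiences (Theorem 3).

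### A. Related Work

The model is that of [1], which builds on Myerson [2]. Learning the distribution from the bids goes back to Segal [3] and Goldberg et al. [4]. Constant-factor guarantees for downward-closed environments appear in [5]–[7], and [8] is a recent account of robust mechanism design. All the general guarantees of this kind known to us need the freedom to reject individual bidders. Learning from separate samples or earlier rounds [9], [10] avoids our difficulty, since the people who supply the data are unaffected by what is learned.

Two papers are especially close. Kleinberg and Yuan [11] study optimal revenue under arbitrary feasibility constraints, including the $\sqrt n$ revenue of a public project, with known distributions. Xi and Xie [12] consider one public good and reduce the designer's knowledge to one moment of each distribution, obtaining a constant fraction of the optimal profit. We assume no moment, allow any family of audiences, and identify the attainable revenue.

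One of our two allocation rules mixes a differentially private computation [13], [14] with a rarely used, strictly truthful rule. That idea is due to Nissim, Smorodinsky and Tennenholtz [15]. We obtain the strict incentives from a shattered set of users, and we give a different rule for environments that have no large shattered set. Our converse arguments adapt the score identity and Le Cam's contiguity method from asymptotic statistics [16].

Section II states the problem. Section III proves the three theorems. Section IV evaluates examples, and Section V concludes.

## II. System Model and Problem Formulation

### A. System Model

The SP chooses among placements $i=0,\dots,m$. Placement $i$ serves the audience $\Omega_i\subseteq\{1,\dots,n\}$, and placement $0$ is the empty cache. In [1] a placement is a single content. Here it may also be a joint configuration of many caches, so $m$ may be exponential in $n$. We take the audiences to be distinct, keeping the cheapest placement for each.

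At delivery quality $\theta$, placement $i$ costs $r_i+|\Omega_i|h(\theta)$, the sum of an acquisition cost and a delivery cost. A served user of type $t\in[\underline a,\overline a]$ gains $\theta t$. Charge $\theta\underline a$ per unit of service in advance, map the type interval to $[0,1]$, and measure money in units of $\theta(\overline a-\underline a)$. A served user of type $t_j\in[0,1]$ then gains $t_j$, and placement $i$ has *net cost*

$$C_i=\frac{r_i+|\Omega_i|\,(h(\theta)-\theta\underline a)}{\theta(\overline a-\underline a)}.$$

We allow any real numbers $C_i$. The audiences and net costs form the *environment*, which the SP knows. The large-population quality $(h')^{-1}(\underline a)$ of [1] depends on the distribution only through $\underline a$, so it is one available choice of $\theta$.

The types are i.i.d. with distribution $F$ and density $f$, both unknown to the SP. Put

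$$g=\frac{1-F}{f},\qquad c(t)=t-g(t).$$

Then $\int_s^1cf=s(1-F(s))$, so $\mathbb E\,c(t_j)=0$. Let $\sigma^2=\mathbb E\,c(t_j)^2$. The distribution is *regular* if $c$ is nondecreasing.

**Definition 1.** A class $\mathcal F$ of regular distributions on $[0,1]$ is *admissible* if its densities are equicontinuous and have a common positive lower bound. It is *smooth* if, in addition, the derivatives of each order of its densities exist and are uniformly bounded.

A single regular distribution with a continuous positive density forms an admissible class. In any admissible class, $f$ and $c$ are uniformly bounded, and the functions $c$ have a common modulus of continuity $\omega$. Our auction will not depend on the class.

### B. Problem Formulation

An auction maps reports $\boldsymbol\tau\in[0,1]^n$ measurably to a probability vector $p(\boldsymbol\tau)$ over placements and to bounded payments $x_j(\boldsymbol\tau)$. User $j$ receives service $\pi_j=\sum_{i:j\in\Omega_i}p_i$ and utility $t_j\pi_j-x_j$. One may read $p$ as a division of the cache, as in [1], or as a lottery evaluated in expectation. The SP's expected net revenue is

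$$\mathrm{ER}(F)=\mathbb E\Big[\sum_jx_j(\boldsymbol t)-\sum_ip_i(\boldsymbol t)C_i\Big].$$

The auction is *truthful* if, whatever the others report, a true report maximizes a user's utility and makes it nonnegative. The rule $p$ is *monotone* if each $\pi_j$ is nondecreasing in $\tau_j$.

We use the following results of Myerson [2]. A monotone rule is truthful under the payments

$$x_j(\boldsymbol\tau)=\tau_j\pi_j(\boldsymbol\tau)-\int_0^{\tau_j}\pi_j(s,\boldsymbol\tau_{-j})\,ds,\tag{1}$$

and then

$$\mathrm{ER}(F)=\mathbb E\sum_ip_i(\boldsymbol t)\Big[\sum_{j\in\Omega_i}c(t_j)-C_i\Big].\tag{2}$$

Any auction that is Bayesian incentive compatible (IC) and interim individually rational (IR) under $F$ satisfies (2) with "$\le$". Hence an SP that knows a regular $F$ can earn exactly

$$\mathrm{OPT}(F)=\mathbb E\max_i\Big[\sum_{j\in\Omega_i}c(t_j)-C_i\Big].$$

Our task is to design one truthful auction, from the environment alone, that performs well for all $F$.

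We write $\ell=\ln n$. Unless stated otherwise, the constants in $O(\cdot)$ and the rates in $o(\cdot)$ depend only on $\mathcal F$ and on a fixed design parameter $\gamma\in(0,1/2]$. In particular, they are uniform over environments.

## III. Optimal Auction Design Without a Prior

We first split revenue into a centered part and a remainder that averages out, which gives the converse. We then maximize the centered part with monotone rules and remove the remainder by randomization.

### A. The Centered Benchmark and a Converse

Let $q_i=|\Omega_i|/n$ and $v_{ij}=\mathbf 1\{j\in\Omega_i\}-q_i$. For a function $\psi$ on $[0,1]$, define

$$D_i(\psi)=\sum_jv_{ij}\psi(t_j).$$

Inside an allocation rule, $D_i$ is evaluated at the reports. Since $\sum_jv_{ij}=0$, adding a constant to $\psi$ does not change $D_i(\psi)$. The *centered surplus* of a rule and the *centered benchmark* are

$$V(p;F)=\mathbb E\sum_ip_i(\boldsymbol t)\,[D_i(c)-C_i],\qquad B(F)=\mathbb E\max_i\,[D_i(c)-C_i].$$

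With $S=\sum_jc(t_j)$, we have

$$\sum_{j\in\Omega_i}c(t_j)=D_i(c)+q_iS.\tag{3}$$

Let $M=\max_i|\Omega_i|$. Since $\mathbb ES^+=\mathbb ES^-\le\sigma\sqrt n/2$, it follows that

$$|\mathrm{OPT}(F)-B(F)|\le\frac{\sigma M}{2\sqrt n}\le\frac{\sigma\sqrt n}{2}.\tag{4}$$

For $\lambda\in[0,1]$, define $F_\lambda$ by

$$1-F_\lambda(t)=e^{-\lambda t}(1-F(t)).$$

This is the law of the minimum of a type and an independent exponential variable of rate $\lambda$. A subscript $\lambda$ will refer to this distribution. Let $\bar\pi=\sum_ip_iq_i\in[0,1]$ be the fraction of users served.

**Lemma 1.** *(i) If $\mathcal F$ is admissible, so is $\mathcal F^+=\{F_\lambda:F\in\mathcal F,\ 0\le\lambda\le1\}$. If $\mathcal F$ is smooth, so is $\mathcal F^+$.*

*(ii) Let $F\in\mathcal F$ and $0<\Lambda\le1$. An auction that is Bayesian IC and interim IR under every $F_\lambda$ with $\lambda\le\Lambda$ satisfies*

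$$\int_0^\Lambda[\mathrm{ER}(F_\lambda)-V(p;F_\lambda)]\,d\lambda\le\mathbb E_0\bar\pi-\mathbb E_\Lambda\bar\pi.\tag{5}$$

*Equality holds for a monotone rule with payments (1).*

*Proof.* Differentiation gives

$$f_\lambda=e^{-\lambda t}(1+\lambda g)f,\qquad c_\lambda=t-\frac{g}{1+\lambda g},\qquad\partial_\lambda\ln f_\lambda=-c_\lambda.\tag{6}$$

The first formula preserves the conditions on the densities. Regularity says that $g(t)-g(s)\le t-s$ for $s<t$. The map $x\mapsto x/(1+\lambda x)$ is increasing and 1-Lipschitz on $[0,\infty)$, so it preserves this inequality. This proves (i).

By (2), (3) and the last formula in (6),

$$\mathrm{ER}(F_\lambda)-V(p;F_\lambda)\le\mathbb E_\lambda\Big[\bar\pi\sum_jc_\lambda(t_j)\Big]=-\frac{d}{d\lambda}\mathbb E_\lambda\bar\pi,$$

with equality under (1). All integrands are bounded, so differentiating under the integral is valid. Integrating over $\lambda$ proves (ii). ∎

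**Theorem 1.** *Fix any $n$, any environment, any regular $F$ with a continuous positive density, and $0<\Lambda\le1$. Every truthful auction satisfies*

$$\frac1\Lambda\int_0^\Lambda[\mathrm{ER}(F_\lambda)-B(F_\lambda)]\,d\lambda\le\frac1\Lambda.$$

*The same holds for every auction that is Bayesian IC and interim IR under all these $F_\lambda$.*

*Proof.* We have $V\le B$, and the right side of (5) is at most 1. ∎

**Remark 1.** Some averaging is necessary, because an auction can guess one distribution and earn $\mathrm{OPT}$ there. For a pure public good, where $m=1$, $\Omega_1$ contains everyone and net costs vanish, we have $B=0$. On the other hand, $\mathrm{OPT}(F_\lambda)$ is of order $\sqrt n$ uniformly in $\lambda$ (see Lemma 6). Every truthful auction therefore loses $\Omega(\sqrt n)$ at some $F_\lambda$, even when $F$ is uniform.

### B. Learning the Virtual Valuations Truthfully

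From now on $n\ge8$, so $\ell\ge2$. Let $\varepsilon_j$ be independent uniform signs. The *width* of a nonempty set $\mathcal I$ of placements is

$$W(\mathcal I)=\Big(\mathbb E\max_{i\in\mathcal I}\Big|\sum_jv_{ij}\varepsilon_j\Big|^2\Big)^{1/2}\le n.$$

We write $W$ for the width of the set of all placements. A set $U$ of users is *shattered* by $\mathcal I$ if every subset of $U$ equals $\Omega_i\cap U$ for some $i\in\mathcal I$. The VC dimension of $\mathcal I$ is the largest size of a shattered set.

**Lemma 2.** *(i) If the $\xi_j$ are i.i.d. with $|\xi_j|\le b$, then for $s\ge2$,*

$$\Big\|\max_{i\in\mathcal I}\Big|\sum_jv_{ij}\xi_j\Big|\Big\|_{L^s}\le2b\sqrt{s-1}\,W(\mathcal I).$$

*(ii) $W(\mathcal I)\le e\sqrt{n(2+\ln|\mathcal I|)}$.*

*(iii) If $\mathcal I$ has VC dimension $d$, then $|\mathcal I|\le(n+1)^d$. If also $d\ge4$, then $W(\mathcal I)\ge d/4$.*

*Proof.* See Appendix A. ∎

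We first discard placements that are too expensive to matter. Let $B_{\mathcal I}$ denote the benchmark with the maximum restricted to $\mathcal I$.

**Lemma 3.** *There is a nonempty set $\mathcal I$, determined by the environment, whose net costs differ by at most $1+\ell W(\mathcal I)$ and which has the following property. For every admissible $\mathcal F$ and all $n\ge n_0(\mathcal F)$, we have $B_{\mathcal I}(F)\ge B(F)-1$ on $\mathcal F$.*

*Proof.* See Appendix B. ∎

Fix this $\mathcal I$. Let $w\le W$ be its width and $d$ its VC dimension. We next need an estimator of $c$ that reacts gently to each report. Put $\rho=\lceil4/\gamma\rceil$.

**Lemma 4.** *There is a constant $L\ge1$, depending only on $\rho$, with the following property. For every integer $K\ge1$ there are a map $\chi:[0,1]\to\mathbb R^{\rho K}$ and nondecreasing functions $\psi_y:[0,1]\to[-K^2,1]$, indexed by $y\in\mathbb R^{\rho K}$, such that:*

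*(i) $\|\chi(t)-\chi(t')\|_1\le LK^2|t-t'|$ and $\|\psi_y-\psi_{y'}\|_\infty\le LK^3\|y-y'\|_1$.*

*(ii) If $y^F=\mathbb E\chi(t_1)$ and $\hat y$ is the average of $\chi$ over $N$ independent types, then $(\mathbb E\|\hat y-y^F\|_1^2)^{1/2}\le LK^2/\sqrt N$.*

*(iii) The bias $b_K=\sup_{F\in\mathcal F}\|\psi_{y^F}-c\|_\infty$ tends to 0 for admissible $\mathcal F$, and is $O(K^{-\rho})$ for smooth $\mathcal F$.*

*Proof.* See Appendix C. ∎

The next observation explains why centering is compatible with incentives.

**Lemma 5.** *Suppose each score $G_i(\boldsymbol\tau)$ is nondecreasing in $\tau_j$ for $j\in\Omega_i$ and nonincreasing in $\tau_j$ for $j\notin\Omega_i$. Then choosing the highest score, with ties broken by index, is a monotone rule.*

*Proof.* Suppose the winner serves $j$, and raise $\tau_j$. The winner's score does not fall, and the score of a placement that omits $j$ does not rise. No such placement can become the winner. ∎

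The scores $D_i(\psi)-C_i$ qualify for any fixed nondecreasing $\psi$. They need not qualify when $\psi$ is estimated from the reports. We repair this in two ways, according to the size of $d$.

**Rule A (for $d<\ell^3$).** Set

$$K=\lceil\ell^{1/11}\rceil,\qquad\delta=\frac1{2L^2K^7},\qquad N_i=\sum_jv_{ij}^2=nq_i(1-q_i),\qquad\hat y=\frac1n\sum_j\chi(\tau_j).$$

For $k=1,\dots,K$, define ramps and weights

$$\phi_k(t)=\min\{1,(Kt-k+1)^+\},\qquad\beta_k(y)=\psi_y\big(\tfrac kK\big)-\psi_y\big(\tfrac{k-1}K\big)\in[0,2K^2].$$

Let $[x]_s$ be the truncation of $x$ to $[-s,s]$, and let $\mathrm{id}(t)=t$. Choose the $i\in\mathcal I$ with the highest score

$$G_i=\frac{D_i(\mathrm{id})}K+\sum_{k=1}^K\beta_k(\hat y)\,[D_i(\phi_k)]_{\delta N_i}-C_i.\tag{7}$$

The truncation limits what a user can achieve by moving the estimate, and the first term outweighs what is left.

**Proposition 1.** *Rule A is monotone. If $d<\ell^3$, then on any admissible class,*

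$$V(p;F)\ge B_{\mathcal I}(F)-o(1)\,w-o(\ell^5).$$

*Proof.* Raise $\tau_j$ by $\Delta$. The first term of (7) changes by $v_{ij}\Delta/K$. With the weights held fixed, the second term moves weakly in the direction of $v_{ij}$. By Lemma 4(i), the weights change by at most $2L^2K^6\Delta/n$ in total. Updating them therefore changes $G_i$ by at most

$$\frac{2L^2K^6\Delta}{n}\,\delta N_i=\frac{q_i(1-q_i)\Delta}{K}\le\frac{|v_{ij}|\Delta}{K}.$$

Thus Lemma 5 applies.

For the surplus, let $\psi^\circ=\psi_{y^F}(0)+\sum_k\beta_k(y^F)\phi_k$ be the piecewise linear interpolant of $\psi_{y^F}$. Then $\|\psi^\circ-c\|_\infty\le b_K+\omega(1/K)$, and

$$\begin{aligned}G_i+C_i-D_i(c)={}&D_i\big(\mathrm{id}/K+\psi^\circ-c\big)+\sum_k\big(\beta_k(\hat y)-\beta_k(y^F)\big)D_i(\phi_k)\\&+\sum_k\beta_k(\hat y)\big([D_i(\phi_k)]_{\delta N_i}-D_i(\phi_k)\big).\end{aligned}$$

We bound $\mathbb E\max_{i\in\mathcal I}|\cdot|$ for each of the three terms. By Lemma 2(i), the first contributes at most $2w\,(1/K+b_K+\omega(1/K))$. By Lemmas 2(i) and 4 and the Cauchy–Schwarz inequality, the second contributes $O(K^6w/\sqrt n)$. Both are $o(1)\,w$.

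For the third, Hoeffding's lemma gives $\mathbb Ee^{sD_i(\phi_k)}\le e^{s^2N_i/8}$ for all real $s$. Hence $\mathbb E\exp\{8\delta(\pm D_i(\phi_k)-\delta N_i)\}\le1$. Summing over $i$ and both signs, and using Jensen's inequality, we get

$$\mathbb E\max_{i\in\mathcal I}\big(|D_i(\phi_k)|-\delta N_i\big)^+\le\frac{\ln(1+2|\mathcal I|)}{8\delta}.$$

By Lemma 2(iii), the third term contributes $O(K^{10}\ell^4)=o(\ell^5)$. Maximizing approximate scores loses at most twice the largest score error, which completes the proof. ∎

When $d$ is large, the best audiences may be so atypical that truncation is costly. In that case, however, the SP can control the service of many users individually.

**Rule B (for $d\ge\ell^3$).** Fix a set $U$ of size $d$ shattered by $\mathcal I$, and set

$$K=\lceil d^{\gamma/7}\rceil,\qquad\eta=d^{-1/2},\qquad\nu=LK^2/\sqrt d.$$

Let $p$ be the law of the placement chosen as follows.

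1. With probability $1-\eta$, form $Y=d^{-1}\sum_{j\in U}\chi(\tau_j)+\zeta$, where $\zeta$ has independent coordinates with density $e^{-|z|/\nu}/(2\nu)$. Choose the $i\in\mathcal I$ that maximizes $D_i(\psi_Y)-C_i$, with ties broken by index.
2. With probability $\eta$, put each $j\in U$ into a set $A$ independently with probability $\tau_j$. Choose a predetermined $i\in\mathcal I$ with $\Omega_i\cap U=A$.

**Proposition 2.** *If $d\ge\ell^3$, Rule B is monotone, and on any admissible class,*

$$V(p;F)\ge B_{\mathcal I}(F)-O(w)\Big(b_K+\frac{K^6+\ell}{\sqrt d}\Big).\tag{8}$$

*Proof.* For fixed $Y$, branch 1 is monotone by Lemma 5. A user outside $U$ affects neither $Y$ nor branch 2, so her service is monotone.

Now let $j\in U$ raise her report by $\Delta$. The center of $Y$ moves by at most $LK^2\Delta/d$ in the 1-norm. Shifting $\zeta$ by a vector $z$ changes its law by at most $\|z\|_1/\nu$ in total variation, so the law of $Y$ changes by at most $\eta\Delta$. Her service in branch 1 therefore falls by at most $\eta\Delta$. Her service in branch 2 equals $\tau_j$ and rises by $\Delta$. The total change is at least $-(1-\eta)\eta\Delta+\eta\Delta\ge0$.

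For the surplus, let $u=\psi_Y-c$. Since $\mathbb E\|\zeta\|_1=\rho K\nu$, Lemma 4 gives

$$\mathbb E\|u\|_\infty\le b_K+O(K^6/\sqrt d).$$

Keep the function $u$, but replace the arguments $t_j$, $j\in U$, in $D_i(u)$ by fresh independent types. This changes $D_i(u)$ by at most $2d\|u\|_\infty\le8w\|u\|_\infty$, by Lemma 2(iii). The $n$ arguments are now i.i.d. and independent of $u$. Applying Lemma 2(i) conditionally on $u$ gives

$$\mathbb E\max_{i\in\mathcal I}|D_i(u)|\le10\,w\,\mathbb E\|u\|_\infty.$$

Branch 1 falls short of $B_{\mathcal I}$ by at most twice this amount. By Lemmas 2(i) and 3, any rule supported on $\mathcal I$ falls short by at most

$$2\,\mathbb E\max_{i\in\mathcal I}|D_i(c)|+1+\ell w=O(\ell w).$$

This applies to branch 2, which has weight $\eta$, and (8) follows. ∎

### C. The Auction and Its Revenue

A high centered surplus does not yet imply high revenue. The remainder $\mathbb E[\bar\pi S]$ could be negative at the true $F$. Lemma 1 shows that it is small on average along the curve $F_\lambda$, and the SP can carry out this averaging itself.

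**The auction.** The *base auction* is Rule A if $d<\ell^3$ and Rule B otherwise, with payments (1). Set $\Lambda=(w+\ell)^{-1/2}$. Draw $\lambda$ uniformly from $[0,\Lambda]$, and then draw independent exponential caps $z_1,\dots,z_n$ of rate $\lambda$. Run the base auction on the capped reports $\min\{\tau_j,z_j\}$. The final placement and payments are the averages over these draws.

**Theorem 2.** *Fix $\gamma\in(0,1/2]$. The auction above is truthful and depends only on $\gamma$ and the environment.*

*(i) For every admissible $\mathcal F$ there are $\epsilon_n\to0$ and $n_0$ such that, for all $n\ge n_0$, all environments and all $F\in\mathcal F$,*

$$\mathrm{ER}(F)\ge B(F)-\epsilon_nW-\ln^5n.$$

*(ii) If $\mathcal F$ is smooth, then uniformly over all environments and all $F\in\mathcal F$,*

$$\mathrm{ER}(F)\ge\mathrm{OPT}(F)-O(n^{1/2+\gamma}).$$

*Proof.* For fixed caps, the capped rule is monotone. Its payments agree with (1), because the right side of (1) is constant on an interval where $\pi_j$ is constant. Averaging preserves truthfulness.

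Given $\lambda$, the capped types are i.i.d. with law $F_\lambda$. Let $p$ be the base rule. The equality case of (5) gives

$$\mathrm{ER}(F)\ge\frac1\Lambda\int_0^\Lambda V(p;F_\lambda)\,d\lambda-\frac1\Lambda.\tag{9}$$

To compare $B_{\mathcal I}(F_\lambda)$ with $B_{\mathcal I}(F)$, couple the two type profiles through their quantiles. Since $\|F_\lambda-F\|_\infty\le\lambda$ and $f$ is bounded below, coupled types differ by $O(\Lambda)$. By (6), $\|c_\lambda-c\|_\infty=O(\Lambda)$. The differences of the coupled virtual valuations are thus i.i.d. and bounded by $\alpha=O(\Lambda)+\omega(O(\Lambda))$. Lemma 2(i) yields $B_{\mathcal I}(F_\lambda)\ge B_{\mathcal I}(F)-2\alpha w$.

Let $\mathcal E$ be the loss in Proposition 1 or 2, applied to the class $\mathcal F^+$. Together with Lemma 3, (9) gives

$$\mathrm{ER}(F)\ge B(F)-1-\mathcal E-2\alpha w-\sqrt{w+\ell}.\tag{10}$$

(i) We have $\Lambda\le\ell^{-1/2}$, so $\alpha=o(1)$ and $\sqrt{w+\ell}\le w/\sqrt\ell+\sqrt\ell$. For Rule A, $\mathcal E=o(1)\,w+o(\ell^5)$. For Rule B, we have $K\ge\ell^{3\gamma/7}\to\infty$, $K^6/\sqrt d=O(d^{-1/14})$ and $\ell/\sqrt d\le\ell^{-1/2}$, so $\mathcal E=o(1)\,w$. Since $w\le W$, the claim follows.

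(ii) Now $\alpha=O(\Lambda)$, so the last two terms in (10) are $O(\sqrt n)$. Lemma 2 gives $w=O(\sqrt{n(d+1)\ell})$. For Rule A this implies $\mathcal E=O(\ell^2\sqrt n)$. For Rule B we have $b_K=O(K^{-\rho})=O(d^{-1/2})$, so

$$\mathcal E=O\big(\sqrt{n\ell}\,(n^{6\gamma/7}+\ell)\big)=O(n^{1/2+\gamma}).$$

Finally, (4) replaces $B$ by $\mathrm{OPT}$ at a cost of $O(\sqrt n)$. ∎

**Remark 2.** Theorems 1 and 2 never use the empty placement. They hold for any nonempty family of feasible sets of winners with any costs. The construction may inspect the whole family, and we do not claim that it is computationally efficient when the family is given implicitly.

### D. When Is the Prior Dispensable?

To compare revenues by ratios, we now take all net costs to be zero and keep the empty placement. The Rademacher complexity of the audiences is

$$R=\mathbb E\max_i\sum_{j\in\Omega_i}\varepsilon_j.$$

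**Lemma 6.** *With zero net costs, $\mathrm{OPT}(F)=\Theta(R)$ and $B(F)=\Theta(W)$ on every admissible class. Moreover, $R\ge\sqrt M/6$.*

*Proof.* See Appendix D. ∎

Thus, whenever $W/\ln^5n\to\infty$, our auction earns at least $(1-o(1))B(F)$. By Theorem 1, no truthful auction improves on $B$ by a fixed factor along a whole curve $F_\lambda$. It remains to decide when the Bayesian optimum itself is within reach.

**Theorem 3.** *Consider a sequence of environments with zero net costs and $M\ge\ln^{11}n$.*

*(i) If $M/(R\sqrt n)\to0$, the auction of Theorem 2 satisfies $\mathrm{ER}(F)/\mathrm{OPT}(F)\to1$ uniformly on every admissible class.*

*(ii) Otherwise, fix any regular $F$ with a continuous positive density. No sequence of auctions that are Bayesian IC and interim IR under all $F_\lambda$ satisfies $\mathrm{ER}(F_\lambda)/\mathrm{OPT}(F_\lambda)\to1$ uniformly in $\lambda\in[0,1]$.*

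*Proof.* (i) By (4) and Lemma 6, $B/\mathrm{OPT}\to1$ and $W=O(B)$. Also $\ell^5=o(\sqrt M)=o(R)$. Now apply Theorem 2(i).

(ii) In this part, constants may depend on the sequence of environments. Pass to a subsequence on which $M\ge\epsilon R\sqrt n$ for some $\epsilon>0$. Then $R\le\sqrt n/\epsilon$, and Lemma 6 gives $M\ge qn$ with $q=\epsilon^2/36$. Define

$$Q_\lambda(\boldsymbol t)=\max_i\sum_{j\in\Omega_i}c_\lambda(t_j)-\sum_j\pi_j(\boldsymbol t)c_\lambda(t_j)\ge0.$$

If the ratio tended to 1 uniformly, the inequality form of (2) would give

$$\sup_\lambda\mathbb E_\lambda Q_\lambda=o(\sqrt n).\tag{11}$$

Let $\mu=s/\sqrt n$ for a constant $s$ chosen below, and draw the types from $F_\mu$. Put $\kappa=\int g^2f>0$. From (6) and $\mathbb E_\mu c_\mu=0$, we get

$$\mathbb E_\mu c_0=-(1+o(1))\kappa\mu,\qquad\mathbb E_\mu c_{2\mu}=(1+o(1))\kappa\mu.$$

Let

$$Z=\sum_{\lambda\in\{0,2\mu\}}\max_i\Big|\sum_{j\in\Omega_i}\big(c_\lambda(t_j)-\mathbb E_\mu c_\lambda\big)\Big|.$$

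By (12) in Appendix A and the presence of the empty placement, $\mathbb E_\mu Z=O(R)\le H\sqrt n$, where the constant $H$ does not depend on $s$. Bound the maximum in $Q_0$ from below by the empty placement, and the maximum in $Q_{2\mu}$ by a largest audience. This gives

$$Q_0+Q_{2\mu}\ge n\bar\pi\kappa\mu+(M-n\bar\pi)\kappa\mu-2Z-o(\sqrt n)\ge(q\kappa s-o(1))\sqrt n-2Z.$$

Take $s=(4H+3)/(q\kappa)$. By Markov's inequality, for large $n$ we have $Q_0+Q_{2\mu}\ge2\sqrt n$ with probability at least $1/2$. Hence $\mathbb P_\mu(Q_\lambda\ge\sqrt n)\ge1/4$ for some $\lambda\in\{0,2\mu\}$.

The ratio $f_\mu/f_\lambda$ is uniformly $1+O(\mu)$ and has mean 1 under $F_\lambda$. The likelihood ratio of the whole profile therefore has second moment $(1+O(\mu^2))^n=O(1)$. By the Cauchy–Schwarz inequality, $\mathbb P_\lambda(Q_\lambda\ge\sqrt n)$ is bounded away from zero. This contradicts (11). ∎

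**Remark 3.** In the setting of Theorem 3, the prior matters exactly when, along a subsequence, some placement serves a constant fraction of the users and $R=O(\sqrt n)$. Either small audiences or a rich catalog makes it dispensable.

## IV. Numerical Results

We evaluate the theorems in closed form for the random interest model of [1]. Fix $m$, and let each user want each content independently with probability $q\in(0,1)$. Suppose the net costs are $o(\sqrt n)$.

Almost surely $|\Omega_i|/n\to q$ and $|\Omega_i\cap\Omega_{i'}|/n\to q^2$ for distinct contents. Let $X_0,\dots,X_m$ be independent standard normal variables, and let $X^*=\max_{i\ge1}X_i$. The central limit theorem and uniform integrability give

$$\frac{\mathrm{OPT}(F)}{\sigma\sqrt n}\to\mathbb E\Big(qX_0+\sqrt{q(1-q)}\,X^*\Big)^+,\qquad\frac{B(F)}{\sigma\sqrt n}\to\sqrt{q(1-q)}\;\mathbb E(X^*)^+.$$

The convergence is uniform on admissible classes, since $c$ is bounded and $\sigma$ is bounded away from zero. Also $W=O(\sqrt n)$ by Lemma 2(ii). By Theorems 1 and 2, the best fraction of $\mathrm{OPT}$ that a truthful auction can guarantee on $\mathcal F^+$ converges to the ratio of these two limits. This ratio does not depend on the valuation distributions.

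For $m=1$ the ratio is $\sqrt{1-q}$. For $m=2$, note that a centered Gaussian pair satisfies $\mathbb E\max\{0,\xi_1,\xi_2\}=\frac14\mathbb E(|\xi_1|+|\xi_2|+|\xi_1-\xi_2|)$. The ratio is therefore

$$\frac{(2+\sqrt2)\sqrt{1-q}}{2+\sqrt{2(1-q)}}.$$

**Table I.** Best limiting fraction of the Bayesian optimum without a prior.

| Popularity $q$ | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| One content | 0.894 | 0.775 | 0.632 | 0.447 |
| Two contents | 0.935 | 0.854 | 0.746 | 0.580 |

Popular contents make the prior more valuable, because few users remain outside an audience to serve as a reference. A second content reduces the loss, and for fixed $q$ the limiting fraction tends to 1 as $m$ grows.

## V. Conclusion

For i.i.d. regular valuations with a continuous positive density on a known interval, the revenue attainable without a prior is Myerson's formula with centered virtual valuations, up to the error terms of Theorems 1 and 2. The SP can truthfully learn the whole virtual valuation function from users it cannot exclude. What it cannot exploit is the random fluctuation of the population average, which it cannot distinguish from a change of distribution. Unknown type intervals, non-identical users, a report-dependent delivery quality, and the removal of the factor $n^\gamma$ remain open.

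## Appendix A: Proof of Lemma 2

We use two standard facts. First, if the $\xi_j$ are independent with mean zero and $|\xi_j|\le b$, then for every convex $\Phi$,

$$\mathbb E\Phi(\boldsymbol\xi)\le\mathbb E\Phi(b\boldsymbol\varepsilon).\tag{12}$$

To see this, take $\varepsilon_j=1$ with conditional probability $(1+\xi_j/b)/2$ and apply Jensen's inequality.

Second, let $X$ be a seminorm of $\boldsymbol\varepsilon$. The Khintchine–Kahane inequality [17, Ch. 1] states that $\|X\|_{L^s}\le\sqrt{s-1}\,\|X\|_{L^2}$ for $s\ge2$. Combining the case $s=4$ with Hölder's inequality $\|X\|_{L^2}\le\|X\|_{L^1}^{1/3}\|X\|_{L^4}^{2/3}$ gives

$$\|X\|_{L^2}\le3\,\mathbb EX.\tag{13}$$

(i) Since $\sum_jv_{ij}=0$, we may replace $\xi_j$ by $\xi_j-\mathbb E\xi_j$, which is bounded by $2b$. Apply (12) and then the Khintchine–Kahane inequality.

(ii) Bounding a maximum of $s$-th powers by their sum gives $W(\mathcal I)\le|\mathcal I|^{1/s}\sqrt{sn}$. Take $s=2+\ln|\mathcal I|$.

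(iii) The first claim is Sauer's lemma [18]. For the second, let $U$ be a shattered set of size $d$, and let $d_+$ and $d_-$ count the positive and negative signs in $U$. Using only these signs, choose $i$ with $\Omega_i\cap U=\{j\in U:\varepsilon_j=1\}$. The users outside $U$ contribute mean zero, so

$$W(\mathcal I)\ge\mathbb E[(1-q_i)d_++q_id_-]\ge\mathbb E\min\{d_+,d_-\}\ge\frac{d-\sqrt d}2\ge\frac d4.\qquad∎$$

## Appendix B: Proof of Lemma 3

Let $\mathcal I_T=\{i:C_i\le\min_{i'}C_{i'}+T\}$. Let $T_0$ be the largest $T\in\{1,2,4,\dots\}$ with $T\le1+\ell W(\mathcal I_T)$. It exists because $T=1$ qualifies and $W\le n$. Take $\mathcal I=\mathcal I_{T_0}$, which satisfies the cost bound.

For a power of two $T>T_0$, we have $W(\mathcal I_T)<T/\ell$. Put $Z_T=\max_{i\in\mathcal I_T}|D_i(c)|$ and $b=\sup_{\mathcal F}\|c\|_\infty$. The value $D_i(c)-C_i$ of a placement in $\mathcal I_T\setminus\mathcal I_{T/2}$ exceeds that of a cheapest placement by at most $2Z_T-T/2$. Hence, summing over powers of two,

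$$B(F)-B_{\mathcal I}(F)\le\sum_{T>T_0}\mathbb E(2Z_T-T/2)^+.$$

The terms with $T\ge4bn$ vanish, since $Z_T\le bn$. For the others, use $(x-y)^+\le y(x/y)^\ell$ and Lemma 2(i) with $s=\ell$. Each such term is at most $\frac T2(8b/\sqrt\ell)^\ell$. The sum is at most $4bn(8b/\sqrt\ell)^\ell$, which tends to 0 because $\ell=\ln n$. ∎

## Appendix C: Proof of Lemma 4

Let $P_0,\dots,P_{\rho-1}$ be the first $\rho$ orthonormal polynomials on $[0,1]$ for the weight $u(1-u)$. Split $[0,1]$ into $K$ equal bins. On bin $k$, write $u=Kt-k+1$ and define

$$\chi_{kl}(t)=Ku(1-u)P_l(u),\qquad f_y(t)=\sum_ly_{kl}P_l(u).$$

Outside bin $k$, set $\chi_{kl}=0$. Let $\tilde f_y$ be the truncation of $f_y$ to $[1/K,K]$, and define

$$\psi_y(t)=\sup_{s\le t}\Big[s-\frac1{\tilde f_y(s)}\int_s^1\tilde f_y\Big].$$

This function is nondecreasing and takes values in $[-K^2,1]$. In (i) and (ii), constants depend only on $\rho$.

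(i) The map $\chi$ vanishes at the bin boundaries. Inside a bin it has at most $\rho$ nonzero coordinates, each of size $O(K)$ and slope $O(K^2)$. This gives the first bound. Next, $\|\tilde f_y-\tilde f_{y'}\|_\infty=O(\|y-y'\|_1)$. The quotient in the definition of $\psi_y$ changes by at most $(K+K^3)\|\tilde f_y-\tilde f_{y'}\|_\infty$. A running supremum does not increase uniform distances, which gives the second bound.

(ii) We have $\mathbb E\|\hat y-y^F\|_1^2\le\rho K\,\mathbb E\|\chi(t_1)\|_2^2/N=O(K^3/N)$.

(iii) We have

$$y^F_{kl}=\int_0^1u(1-u)P_l(u)\,f\Big(\frac{k-1+u}K\Big)du.$$

On each bin, $f_{y^F}$ is therefore the weighted orthogonal projection of $f$ onto the polynomials of degree less than $\rho$. This projection fixes those polynomials, and its operator norm in the uniform norm depends only on $\rho$. Hence $\|f_{y^F}-f\|_\infty\to0$ uniformly on $\mathcal F$, by equicontinuity. In the smooth case the error is $O(K^{-\rho})$, by Taylor's theorem.

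For large $K$, the truncation is inactive and $f_{y^F}$ is uniformly bounded below. The bracket in the definition of $\psi_{y^F}$ is then within $O(\|f_{y^F}-f\|_\infty)$ of $c(s)$. By regularity, $c$ equals its own running supremum, so the same bound holds for $\psi_{y^F}-c$. ∎

## Appendix D: Proof of Lemma 6

The upper bounds on $\mathrm{OPT}$ and $B$ follow from (12), since $c$ is bounded and has mean zero.

For the lower bounds, let $t_*\ge1/(2\|f\|_\infty)$ be the median of $F$, and let $\varepsilon_j=\operatorname{sign}(t_j-t_*)$. The identity $\int_{t_*}^1cf=t_*/2$ gives $\mathbb E[c(t_j)\mid\varepsilon_j]=t_*\varepsilon_j$. By Jensen's inequality, $\sigma\ge t_*$ and

$$\mathrm{OPT}(F)\ge t_*R,\qquad B(F)\ge t_*\,\mathbb E\max_i\sum_jv_{ij}\varepsilon_j.$$

The empty placement contributes 0 and the signs are symmetric. The last expectation is therefore at least $\frac12\mathbb E\max_i|\sum_jv_{ij}\varepsilon_j|$, which is at least $W/6$ by (13). In the same way, a largest audience $\Omega$ gives $R\ge\frac12\mathbb E|\sum_{j\in\Omega}\varepsilon_j|\ge\sqrt M/6$. ∎

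## References

[1] X. Cao, J. Zhang, and H. V. Poor, "Mobile edge caching: An optimal auction approach," arXiv:1712.03336, 2017.

[2] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

[3] I. Segal, "Optimal pricing mechanisms with unknown demand," *American Economic Review*, vol. 93, 2003.

[4] A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks, and A. Wright, "Competitive auctions," *Games and Economic Behavior*, vol. 55, 2006.

[5] P. Dhangwatnotai, T. Roughgarden, and Q. Yan, "Revenue maximization with a single sample," *Games and Economic Behavior*, vol. 91, 2015.

[6] N. R. Devanur, J. D. Hartline, and Q. Yan, "Envy freedom and prior-free mechanism design," *Journal of Economic Theory*, vol. 156, 2015.

[7] B. Q. Ha and J. D. Hartline, "Mechanism design via consensus estimates, cross checking, and profit extraction," arXiv:1108.4744, 2011.

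[8] J. Hartline, "Robustness in mechanism design," arXiv:2610.01805, 2026.

[9] Y. A. Gonczarowski and N. Nisan, "Efficient empirical revenue maximization in single-parameter auction environments," in *Proc. STOC*, 2017.

[10] G. Aggarwal, A. Badanidiyuru, P. Dütting, and F. Fusco, "Selling joint ads: A regret minimization perspective," arXiv:2409.07819, 2024.

[11] R. Kleinberg and Y. Yuan, "On the ratio of revenue to welfare in single-parameter mechanism design," arXiv:1305.0534, 2013.

[12] J. Xi and H. Xie, "Strength in numbers: Robust mechanisms for public goods with many agents," arXiv:2101.02423, 2021.

[13] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[14] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[15] K. Nissim, R. Smorodinsky, and M. Tennenholtz, "Approximately optimal mechanism design via differential privacy," arXiv:1004.2888, 2010.

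[16] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[17] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.

[18] N. Sauer, "On the density of families of sets," *Journal of Combinatorial Theory, Series A*, vol. 13, 1972.
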